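\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sP}{\mathscr{P}}
\newcommand{\sQ}{\mathscr{Q}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\sD}{\mathcal{D}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{On the Identifiability of Mixture Models\\ from Groups of Logarithmic Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the grouped sample model, a component of a finite mixture is chosen at random and then sampled $n$ times. Vandermeulen and Scott proved that $n=2m-1$ identifies every mixture of $m$ arbitrary probability measures, and later work lowered this number under linear independence conditions. We prove a bound which never exceeds $2m-1$, needs no such condition, and is exponentially smaller for separated components. If the components are at total variation distance at least $\Delta\le 1/2$ from one another, the worst-case group size needed for exact identification is, up to absolute constants,
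\[
\min\left\{m,\ \frac1\Delta\left(1+\frac{\log m}{\log(1/\Delta)}\right)\right\}.
\]
Nothing is assumed about the sample space, the weights, or the components of the competing mixture. We also find the sharp order for $\Delta>1/2$, and we obtain a logarithmic bound when the observations in a group are not identically distributed.
\end{abstract}

\section{Introduction}

A finite mixture model describes a population made of $m$ subpopulations, with laws $\mu_1,\ldots,\mu_m$ and proportions $w_1,\ldots,w_m$. We record it as a probability measure $\sP=\sum_i w_i\delta_{\mu_i}$ whose atoms are themselves probability measures. A single observation has law $\sum_i w_i\mu_i$, which says little about $\sP$ if the $\mu_i$ are unrestricted.

More can be learned when observations arrive in groups of size $n$, each group being drawn iid from one unobserved component. The mixture is identifiable if no other mixture with at most $m$ components gives a group the same law. \citet{vs15} showed that $n=2m-1$ always suffices and that $n=2m-2$ may not.

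No better bound is possible in terms of $m$ alone. However, their counterexample places all components on a line segment, so that two of them are within distance $1/(m-1)$. In this paper we show that crowding of components is the only reason large groups are ever needed. For components at distance at least $\Delta$ from one another, groups of size
\[
4K\left(\left\lceil \frac{\log m}{\log (K+1)}\right\rceil+1\right)-1,\qquad K=\lceil 1/\Delta\rceil,
\]
are enough. This is a case of a theorem about all mixtures, which also contains the bound $2m-1$. We then determine the optimal group size up to absolute constants for every $m\ge2$ and every $\Delta\in(0,1)$.

\subsection{Applications with Many Components and Small Groups}

Group size is often outside the analyst's control. It may be the length of a short document, the number of visits made by a patient, or the number of answers on a survey. The number of latent classes can be much larger than this, and much larger than the number of possible outcomes of one observation. In that case the components are far from linearly independent, although they may be quite different from each other.

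For example, on a sample space with $21$ points there are $m=2^{20}$ measures at mutual distance at least $1/8$ (see the proof of Theorem~\ref{thm:sharp}). For a mixture of these, the original bound asks for over two million samples per group. The rank conditions \eqref{eq:known} below ask for over $10^5$. We show that $255$ suffice.

\subsection{How Does Separation Affect Group Size?}

A natural first approach is to take $n$ so large that a likelihood test can tell which component produced a given group. This leads to a bound of order $\Delta^{-2}\log m$. For small $\Delta$ it is not the right answer. The dependence on $1/\Delta$ is linear, and $\log m$ is replaced by $\log m/\log(1/\Delta)$, which is roughly the dimension needed to hold $m$ points at mutual distance $\Delta$. A mixture can therefore be identified from groups which are much too small to be classified individually.

\section{Related Work}

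The number $2m-1$ appears for binomial mixtures in \citet{teicher}, for finite sample spaces in \citet{rss}, and for arbitrary sample spaces in \citet{vs15}. \citet{vs19} showed that $2m$ samples exclude competing mixtures with any number of components, a property called determinedness.

The closest improvements use linear independence. \citet{vsa} treat mixtures in which every $k$ components are linearly independent. The generalization by \citet{lp} of the theorem of \citet{kruskal} uses the dimension $d_S$ spanned by each set $S$ of components. Their sufficient conditions for identifiability are, respectively,
\begin{equation}\label{eq:known}
n(k-1)\ge 2m-1,\qquad\text{and}\qquad n(d_S-1)\ge 2|S|-1\ \text{ whenever } |S|\ge2 .
\end{equation}
Both require $n\ge(2m-1)/(d-1)$ when the components span a space of dimension $d$. \citet{liliu} prove a related sharp bound for minimal dependencies among powers of linear forms. \citet{wy} strengthen the Lovitz--Petrov condition using the supports of nonnegative factors. There are also reshaped versions of these criteria, which take the ranks of tensor powers of the components as input. Bounding those ranks from below is the problem we solve here.

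For independent observations which need not be identically distributed, \citet{amr} proved that $O(\log m)$ observations identify a \emph{generic} mixture. \citet{tmm} showed that $2m-1$ observations, each of which strongly separates all components in a qualitative sense, suffice for every mixture on a finite space and may be necessary. \citet{gjmrs} give algorithms under quantitative separation, still using $2m-1$ observations. Bounds proportional to the inverse separation are familiar in trigonometric interpolation; see \citet{kns}. We know of no earlier work which finds the group size as a function of the separation of arbitrary probability measures.

Our main tool is an inequality, Lemma~\ref{lem:key}, which relates statistical distances to dimensions of spaces of polynomials. Its proof adapts two classical ideas. One is Christoffel's two-term relation between the orthogonal polynomials of a measure and those of a linear reweighting of it \citep{szego}. The other is the use of a slowly varying cutoff to exploit slow growth, as in \citet{brooks}. We combine this inequality with Macaulay's theorem on Hilbert functions. For observations which are not identically distributed we also use the argument of \citet{petridis}, carried over to subspaces of algebras by \citet{lecouvey}, the rescaling of \citet{barthe} and \citet{forster}, and the entropy inequality of \citet{han}.

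\section{Problem Setup}

Let $(\Omega,\sF)$ be a measurable space and let $\sD$ be the set of probability measures on it. A \emph{mixture with $m$ components} is a measure $\sP=\sum_{i=1}^m w_i\delta_{\mu_i}$ with distinct $\mu_i\in\sD$ and positive weights summing to one. The law of a group of size $n\ge1$ is
\[
V_n(\sP)=\sum_{i=1}^m w_i\mu_i^{\times n}.
\]

\begin{definition}
A mixture $\sP$ with $m$ components is \emph{$n$-identifiable} if $V_n(\sQ)=V_n(\sP)$ implies $\sQ=\sP$ for all mixtures $\sQ$ with at most $m$ components. It is \emph{$n$-determined} if the implication holds for all mixtures $\sQ$.
\end{definition}

Taking marginals shows that both properties persist when $n$ increases.

Let $\mu,\nu\in\sD$ have densities $p,q$ with respect to a finite measure $\xi$. Their total variation distance and Le Cam distance are given by
\[
\tv(\mu,\nu)=\frac12\int|p-q|\,d\xi,\qquad 
\ell(\mu,\nu)^2=\frac12\int\frac{(p-q)^2}{p+q}\,d\xi,
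\]
with $0/0=0$. Neither depends on $\xi$, and $\tv\le\ell$ by the Cauchy--Schwarz inequality.

\begin{definition}
Let $0<\Delta<1$. A set of probability measures is \emph{$\Delta$-separated} if $\tv(\mu,\nu)\ge\Delta$ for any two distinct members. A mixture is $\Delta$-separated if its set of components is.
\end{definition}

Separation will never be required of the competing mixture $\sQ$.

\section{Results}

For $m\ge1$ and $0<\Delta<1$ put
\begin{equation}\label{eq:rho}
K=\lceil 1/\Delta\rceil,\qquad D=\left\lceil\frac{\log m}{\log(K+1)}\right\rceil,\qquad 
\rho(m,\Delta)=\min\{m,\ 2K(D+1)\}.
\end{equation}
Our first theorem replaces $m$ by $\rho$ in the bounds $2m-1$ and $2m$.

\begin{theorem}\label{thm:main}
On any measurable space, a $\Delta$-separated mixture with $m$ components is $(2r-1)$-identifiable and $2r$-determined for $r=\rho(m,\Delta)$.

More generally, partition the components of an arbitrary mixture into classes, where class $j$ has $m_j$ members and is $\Delta_j$-separated. Then the same conclusions hold with $r=\sum_j\rho(m_j,\Delta_j)$.
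\end{theorem}

We always have $r\le m$, so this contains the general bounds of \citet{vs15,vs19}. It also shows that a mixture which needs large groups must be crowded at every scale.

\begin{corollary}
Suppose that a mixture with $m$ components is not $n$-identifiable. Then, for every $\Delta\in(0,1)$, some open total variation ball of radius $\Delta$ contains more than $n/(2\rho(m,\Delta))$ components.
\end{corollary}
\begin{proof}
Suppose each such ball contains at most $s$ components. Greedy coloring divides the components into at most $s$ classes which are $\Delta$-separated. Theorem~\ref{thm:main} then gives $n<2s\rho(m,\Delta)$.
\end{proof}

Let $N(m,\Delta)$ be the least $n\ge1$ such that every $\Delta$-separated mixture with at most $m$ components, on every measurable space, is $n$-identifiable. Define $N_{\det}(m,\Delta)$ in the same way for determinedness. Our second theorem finds the order of both.

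\begin{theorem}\label{thm:sharp}
There is an absolute constant $C$ such that, for all $m\ge2$ and $0<\Delta<1$,
\[
\frac{\Phi}{240}\le N(m,\Delta)\le N_{\det}(m,\Delta)\le C\Phi,
\qquad
\Phi=\min\left\{m,\ \frac1\Delta\left(1+\frac{\log m}{\log\frac{1}{\Delta(1-\Delta)}}\right)\right\}.
\]
\end{theorem}

In particular, the first statement of Theorem~\ref{thm:main} is optimal up to an absolute constant for all $m$ and all $\Delta\le1/2$.

Finally we allow the observations in a group to have different laws. No single observation has to distinguish all of the components.

\begin{theorem}\label{thm:product}
Let $m\ge2$, $0<\Delta<1$ and $K=\lceil1/\Delta\rceil$. Let $\mu_{i,j}$ be probability measures on $(\Omega_j,\sF_j)$, for $1\le i\le m$ and $1\le j\le n$. Suppose that, for each pair $i\ne i'$,
\[
\#\{j:\tv(\mu_{i,j},\mu_{i',j})\ge\Delta\}\ \ge\ 150K\log_2m .
\]
Then, for any positive weights summing to one, $\sum_{i=1}^m w_i\,\mu_{i,1}\times\cdots\times\mu_{i,n}$ has only one representation as a mixture of at most $m$ product probability measures, up to the order of its terms.
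\end{theorem}

\section{Pointwise Products of Subspaces}

The proofs study how quickly a space of vectors grows under repeated pointwise multiplication. This section develops the necessary estimates.

\subsection{Overview of Pointwise Products}

Let $Z$ be a finite set. We give $\R^Z$ the standard inner product and multiply its elements entrywise. For subspaces $W,W'$ we write $WW'=\spn\{fg:f\in W,\ g\in W'\}$. We denote the orthogonal projection onto $W$ by $\Pi_W$, and the space of restrictions of its elements to $S\subset Z$ by $W|_S$. For matrices, $\|\cdot\|_F$ is the Frobenius norm and $\preceq$ is the positive semidefinite order.

To a family $(\mu_x)_{x\in Z}$ of probability measures, not necessarily distinct, we associate the space
\[
B=\spn\{(\mu_x(F))_{x\in Z}:F\in\sF\}\subset\R^Z .
\]
It contains the all-ones vector $\mathbf 1$, so its powers are nested: $B^0=\R\mathbf 1\subset B\subset B^2\subset\cdots$. A finite signed measure on a product space vanishes if it vanishes on rectangles. Hence
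\begin{equation}\label{eq:dual}
\sum_{x\in Z}\sigma_x\mu_x^{\times n}=0\quad\Longleftrightarrow\quad \sigma\perp B^n .
\end{equation}
In particular the measures $\mu_x^{\times n}$ are linearly independent exactly when $B^n=\R^Z$. We say that the family \emph{interpolates in degree $n$} when $B^n=\R^Z$. A single measure interpolates in degree $0$.

Let $p_x\ge0$ be a density of $\mu_x$ with respect to $\xi=\sum_x\mu_x$. Then
\begin{equation}\label{eq:ae}
p(\omega):=(p_x(\omega))_{x\in Z}\in B\qquad\text{for $\xi$-almost every }\omega .
\end{equation}
Indeed, each $c\in B^\perp$ satisfies $\sum_xc_xp_x=0$ almost everywhere, and $B^\perp$ has a finite basis.

\subsection{Some Results for Products of Subspaces}

The first two lemmas are versions of standard facts and are proved in the appendix. The first reduces identifiability to interpolation, as in Prony's method. The second follows from Macaulay's theorem.

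\begin{lemma}\label{lem:interp}
\begin{enumerate}
\item[(a)] If $Z_1,\ldots,Z_s$ are disjoint finite subsets of $\sD$ and $Z_j$ interpolates in degree $r_j-1$, then their union interpolates in degree $\sum_jr_j-1$.
\item[(b)] A mixture whose components interpolate in degree $r-1$ is $(2r-1)$-identifiable and $2r$-determined.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:macaulay}
Let $H(t)=\dim B^t$. If $t,D\ge1$ are integers and $H(t)<\binom{t+D}{D}$, then
\[
H(t+1)\le\left(1+\frac{D}{t+1}\right)H(t).
\]
\end{lemma}

The next lemma is the central estimate. It says that if a subspace grows slowly under multiplication by $B$, then a smoothed version of its projection matrix is concentrated on pairs of nearby measures.

\begin{lemma}\label{lem:key}
Let $W\subset\R^Z$ be a subspace and let $L\ge1$ be an integer. There is a symmetric matrix $A$ with $\Pi_W\preceq A\preceq\Pi_{WB^{L-1}}$ and
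\[
\sum_{x,y\in Z}A_{xy}^2\,\ell(\mu_x,\mu_y)^2\ \le\ \frac{\dim WB^L-\dim W}{(2L-1)^2}.
\]
\end{lemma}

\begin{proof}
Put $G_t=WB^t$. Let $E_0=G_0$, and for $t\ge1$ let $E_t$ be the orthogonal complement of $G_{t-1}$ in $G_t$. Set $\eta=1/(2L-1)$ and
\[
a_0=1,\quad a_t=1-(2t-1)\eta\ \ (1\le t\le L),\qquad
\tilde a_t=1-2t\eta\ \ (0\le t<L),\quad \tilde a_L=0 .
\]
Define $A=\sum_{t=0}^La_t\Pi_{E_t}$. Since $a_L=0$ and $0\le a_t\le1$, it lies between the two stated projections.

Fix a nonnegative vector $p\in B$ and let $\Lambda=\diag(\sqrt{p_x})$. Form spaces $\tilde E_t$ from the nested spaces $\Lambda G_t$ just as the $E_t$ were formed from the $G_t$. Define
\[
\tilde A=\sum_{t=0}^L\tilde a_t\Pi_{\tilde E_t},\qquad T=\Lambda A-\tilde A\Lambda .
\]

We first bound $T$ from above. We have $\langle\Lambda f,\Lambda g\rangle=\langle f,pg\rangle$ and $pG_s\subset G_{s+1}$. Therefore
\begin{equation}\label{eq:band}
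f\perp G_{s+1}\quad\Longrightarrow\quad\Lambda f\perp\Lambda G_s\qquad(s\ge0).
\end{equation}
If $f\in E_0$, then $\Lambda Af=\Lambda f=\tilde A\Lambda f$, so $Tf=0$. If $f\perp G_L$, then $Af=0$, and $\tilde A\Lambda f=0$ by \eqref{eq:band} and $\tilde a_L=0$. So again $Tf=0$. If $f\in E_t$ with $1\le t\le L$, then $\Lambda f\in\tilde E_{t-1}\oplus\tilde E_t$. This is immediate for $t=1$ and follows from \eqref{eq:band} for $t\ge2$. Both $\tilde a_{t-1}$ and $\tilde a_t$ are within $\eta$ of $a_t$, so
\[
\|Tf\|=\|(a_tI-\tilde A)\Lambda f\|\le\eta\|\Lambda f\| .
\]
Summing over an orthonormal basis adapted to $E_0\oplus\cdots\oplus E_L\oplus G_L^\perp$ gives
\begin{equation}\label{eq:upper}
\|T\|_F^2\le\eta^2\sum_{x}p_x\,(\Pi_{G_L}-\Pi_{G_0})_{xx}.
\end{equation}

We next bound $T$ from below. Since $A$ and $\tilde A$ are symmetric,
\[
T_{xy}=\sqrt{p_x}A_{xy}-\sqrt{p_y}\tilde A_{xy},\qquad 
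T_{yx}=\sqrt{p_y}A_{xy}-\sqrt{p_x}\tilde A_{xy}.
\]
Eliminating $\tilde A_{xy}$ yields $(p_x-p_y)A_{xy}=\sqrt{p_x}\,T_{xy}-\sqrt{p_y}\,T_{yx}$. By Cauchy--Schwarz the square of this is at most $(p_x+p_y)(T_{xy}^2+T_{yx}^2)$. Together with \eqref{eq:upper} this gives
\[
\frac12\sum_{x,y}A_{xy}^2\frac{(p_x-p_y)^2}{p_x+p_y}\ \le\ \|T\|_F^2\ \le\ \eta^2\sum_{x}p_x\,(\Pi_{G_L}-\Pi_{G_0})_{xx}.
\]
The matrix $A$ does not depend on $p$. By \eqref{eq:ae} we may put $p=p(\omega)$ in the two outer expressions and integrate with respect to $\xi$. Each $p_x$ has integral one, so the right side becomes $\eta^2(\dim G_L-\dim G_0)$.
\end{proof}

The remaining lemmas are needed only for Theorem~\ref{thm:product}. There each observation has its own space $B$, which can be used only once. We therefore need a version of Lemma~\ref{lem:key} involving a single multiplication.

\begin{lemma}\label{lem:onestep}
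Let $W\subset\R^Z$ be a subspace and let $K\ge1$ be an integer. Then
\[
\sum_{x,y:\ \ell(\mu_x,\mu_y)\ge1/K}(\Pi_{WB})_{xy}^2\ \le\ 15K\,(\dim WB-\dim W).
\]
\end{lemma}

\begin{proof}
Put $\gamma=\dim WB-\dim W$ and $\kappa=1+1/K$. Choose a subspace $U\subset W$ minimizing $\dim UB-\kappa\dim U$. Write $h_t=\dim UB^t$ and $c=\dim W-\dim U$. Comparing $U$ with $W$ gives
\begin{equation}\label{eq:minimal}
(h_1-h_0)+c/K\le\gamma .
\end{equation}

We control the later increments by Petridis's argument. Let $Y$ be any subspace, let $b$ be a vector with no zero entries, and put $U'=\{f\in U:fb\in Y\}$. Then $U'Bb\subset YB\cap UBb$. By the minimality of $U$,
\begin{align*}
\dim (Y+Ub)B-\dim YB&\le\dim UB-\dim U'B\\
&\le\kappa(\dim U-\dim U')=\kappa\bigl(\dim(Y+Ub)-\dim Y\bigr).
\end{align*}
The space $B^{t+1}$ contains $\mathbf 1$, so it has a basis of vectors with no zero entries. Start from $Y=UB^t$, add $Ub$ for each basis vector $b$ in turn, and sum the resulting inequalities. We obtain $h_{t+2}-h_{t+1}\le\kappa(h_{t+1}-h_t)$. Hence
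\[
h_K-h_0\le K(\kappa^K-1)(h_1-h_0)\le2K(h_1-h_0),
\]
and \eqref{eq:minimal} gives $c+h_K-h_0\le2K\gamma$.

Let $\|M\|_*^2$ be the sum of $M_{xy}^2$ over the pairs with $\ell(\mu_x,\mu_y)\ge1/K$. Then $\|\cdot\|_*$ is a seminorm bounded by $\|\cdot\|_F$. Lemma~\ref{lem:key}, applied to $U$ with $L=K$, gives a matrix $A$ with
\[
\|A\|_*^2\le\frac{K^2(h_K-h_0)}{(2K-1)^2}\le2K\gamma .
\]
The matrices $\Pi_W-\Pi_U$ and $A-\Pi_U$ are positive semidefinite, so their inner product is nonnegative. Their squared Frobenius norms are at most $c$ and $h_K-h_0$. Thus $\|\Pi_W-A\|_F^2\le2K\gamma$. Finally $\|\Pi_{WB}-\Pi_W\|_F^2=\gamma$, so
\[
\|\Pi_{WB}\|_*^2\le\bigl(2\sqrt{2K}+1\bigr)^2\gamma\le15K\gamma. \qedhere
\]
\end{proof}

The last three lemmas are, in order, a form of the Barthe--Forster rescaling, a consequence of Han's inequality, and the full rank case of Kruskal's theorem. Their proofs are in the appendix.

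\begin{lemma}\label{lem:scale}
Let $S$ be a finite set, let $W\subset\R^S$ be a nonzero subspace, and put $\theta=\dim W/|S|$. Suppose $\dim W|_T\ge\theta|T|$ for all $T\subset S$. For every $\varepsilon>0$ there is a positive vector $u$ such that every diagonal entry of $\Pi_{uW}$ is at most $\theta+\varepsilon$.
\end{lemma}

\begin{lemma}\label{lem:han}
Let $(B_j)_{j\in J}$ be finitely many subspaces of $\R^S$ containing $\mathbf 1$. Write $B_I=\prod_{j\in I}B_j$ and $d=\dim B_J$. Then
\[
\sum_{j\in J}\bigl(d-\dim B_{J\setminus\{j\}}\bigr)\le\tfrac12\,d\log_2d .
\]
\end{lemma}

\begin{lemma}\label{lem:three}
Let $\alpha_i,\beta_i,\gamma_i$, for $1\le i\le m$, be probability measures on three measurable spaces. Suppose the $\alpha_i$ are linearly independent, the $\beta_i$ are linearly independent, and the $\gamma_i$ are distinct. Suppose
\[
\sum_{i=1}^mw_i\,\alpha_i\times\beta_i\times\gamma_i=\sum_{k=1}^{m'}w_k'\,\alpha_k'\times\beta_k'\times\gamma_k',
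\]
where $m'\le m$, all weights are positive, and all factors are probability measures. Then the two sums have the same terms and weights, up to order.
\end{lemma}

\section{Proofs of Theorems}

We begin by showing that separated measures interpolate in low degree. A linear dependence would force the spaces $B^t$ to grow quickly, by Lemma~\ref{lem:key}, while Lemma~\ref{lem:macaulay} says that they grow slowly.

\begin{proposition}\label{prop:indep}
Let $m\ge2$ and let $K,D$ be as in \eqref{eq:rho}. Any $m$ probability measures which are $\Delta$-separated interpolate in degree $2K(D+1)-2$.
\end{proposition}

\begin{proof}
We have $K\ge2$ and $D\ge1$. Put $t=KD-1\ge1$, so that the stated degree is $2(t+K)$. Suppose some $\sigma\ne0$ is orthogonal to $B^{2(t+K)}$. Discard the measures with $\sigma_x=0$. From now on $Z$, $B$ and $H(\tau)=\dim B^\tau$ refer to the remaining family.

Let $u_x=\sqrt{|\sigma_x|}$, $s_x=\operatorname{sign}\sigma_x$, $S=\diag(s_x)$ and $G=uB^{t+K}$. For $f,g\in B^{t+K}$,
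\[
\langle uf,S(ug)\rangle=\langle\sigma,fg\rangle=0 .
\]
Thus $G\perp SG$, and in particular $H(t+K)\le m/2$.

Apply Lemma~\ref{lem:key} with $W=uB^t$ and $L=K+1$. The resulting matrix $A$ has range in $G$ and satisfies $\|A\|_F^2\ge H(t)$. Since $G\perp SG$ we have $ASA=0$, and so
\[
\sum_{x,y}A_{xy}^2s_xs_y=\tr(ASAS)=0 .
\]
Exactly half of $\|A\|_F^2$ therefore comes from pairs with $s_x\ne s_y$. Such pairs have $x\ne y$, and hence $\ell(\mu_x,\mu_y)\ge1/K$. Lemma~\ref{lem:key} now gives
\[
\frac{H(t)}{2K^2}\le\frac{H(t+K+1)-H(t)}{(2K+1)^2},
\]
that is,
\begin{equation}\label{eq:fast}
\frac{H(t+K+1)}{H(t)}\ge3+\frac2K+\frac1{2K^2}.
\end{equation}

On the other hand, for $t\le\tau\le t+K$,
\[
\binom{\tau+D}{D}\ge\prod_{i=1}^D\left(1+\frac{KD-1}{i}\right)\ge K(K+1)^{D-1}\ge\frac{2m}{3}>H(\tau).
\]
Here the factors with $i<D$ are at least $K+1$, the last factor is at least $K$, and $(K+1)^D\ge m$. Since $\tau+1\ge KD$, Lemma~\ref{lem:macaulay} gives $H(\tau+1)\le(1+1/K)H(\tau)$ for each of these $K+1$ values of $\tau$. Therefore
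\begin{equation}\label{eq:slow}
\frac{H(t+K+1)}{H(t)}\le\left(1+\frac1K\right)^{K+1}<e+\frac eK .
\end{equation}
By the arithmetic-geometric mean inequality,
\[
(3-e)+\frac1{2K^2}\ge\frac{\sqrt{2(3-e)}}{K}>\frac{3}{4K}>\frac{e-2}{K}.
\]
So \eqref{eq:fast} and \eqref{eq:slow} contradict each other.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Class $j$ interpolates in degree $m_j-1$, by Lemma~\ref{lem:interp}(a) applied to its individual members. Combining this with Proposition~\ref{prop:indep}, it interpolates in degree $\rho(m_j,\Delta_j)-1$. By Lemma~\ref{lem:interp}(a) again, the set of all components interpolates in degree $r-1$. Lemma~\ref{lem:interp}(b) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Write $\lambda=\log m/\log\frac1{\Delta(1-\Delta)}$, so that $\Phi=\min\{m,(1+\lambda)/\Delta\}$. The inequality $N\le N_{\det}$ follows from the definitions.

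\emph{Upper bound.} If $\Delta\le1/2$, then $K\le2/\Delta$ and $\log(K+1)\ge\frac12\log\frac1{\Delta(1-\Delta)}$. Hence $D+1\le2(1+\lambda)$, and Theorem~\ref{thm:main} gives $N_{\det}\le16\Phi$.

For $\Delta>1/2$ the usual likelihood test is enough. Densities of two different components satisfy
\[
\int\sqrt{p_xp_y}\,d\xi\le\left(\int\min(p_x,p_y)\,d\xi\int\max(p_x,p_y)\,d\xi\right)^{1/2}\le(1-\Delta^2)^{1/2}.
\]
Let $t=\lceil2\log(2m)/\log\frac1{1-\Delta^2}\rceil$. Let $F_x\subset\Omega^{\times t}$ be the set on which the product density of $\mu_x^{\times t}$ is strictly larger than all the others. These sets are disjoint, and
\[
\mu_x^{\times t}(F_x^c)\le\sum_{y\ne x}\left(\int\sqrt{p_xp_y}\,d\xi\right)^t\le(m-1)(1-\Delta^2)^{t/2}<\frac12 .
\]
The matrix $(\mu_x^{\times t}(F_y))_{x,y}$ is thus strictly diagonally dominant and invertible. So the components interpolate in degree $t$, and $N_{\det}\le\min\{2m,2t+2\}$. The ratio of $\log\frac1{\Delta(1-\Delta)}$ to $\log\frac1{1-\Delta^2}$ is continuous on $[1/2,1)$ and tends to one as $\Delta\to1$. It is therefore bounded, and $t=O(1+\lambda)$ with an absolute constant.

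\emph{Lower bound.} It is enough to find a $\Delta$-separated set $Z$ with
\begin{equation}\label{eq:count}
\dim B^n<|Z|\le m ,
\end{equation}
because this implies $N(m,\Delta)>n$. Indeed, \eqref{eq:dual} gives a nontrivial relation $\sum_x\sigma_x\mu_x^{\times n}=0$, and taking total masses gives $\sum_x\sigma_x=0$. The positive and negative parts of $\sigma$, after normalization, are different $\Delta$-separated mixtures with the same $V_n$. One of them has at least as many components as the other and is not $n$-identifiable. We consider three cases.

\emph{Case 1: $m<1/\Delta$.} Take the Bernoulli measures with parameters $0,\Delta,\ldots,(m-1)\Delta$. Here $\dim B^n\le n+1$, so $N\ge m-1\ge\Phi/2$. (For $m=2$ this says only that $N\ge1$.)

\emph{Case 2: $m\ge1/\Delta$ and $\Delta\le1/24$.} Parametrize the probability measures on $d+1$ points by their first $d$ masses. They form a simplex of volume $1/d!$. A total variation ball of radius $\Delta$ lies in an $\ell_1$ ball of radius $2\Delta$, which has volume $(4\Delta)^d/d!$. The balls around a maximal $\Delta$-separated set cover the simplex, so such a set has at least $(4\Delta)^{-d}$ members. This holds for every $d$ and $\Delta$.

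Now take $d=\lfloor\log m/\log(1/\Delta)\rfloor\ge1$ and $q=\lfloor1/(12\Delta)\rfloor\ge2$. Since $(3q)^d\le(4\Delta)^{-d}\le m$, we can choose a $\Delta$-separated set $Z$ with exactly $(3q)^d$ members. For $n=(q-1)d$,
\[
\dim B^n\le\binom{n+d}{d}\le(eq)^d<|Z| .
\]
Thus \eqref{eq:count} holds. As $q-1\ge1/(36\Delta)$ and $d\ge(1+\lambda)/3$, we get $N\ge\Phi/108$.

\emph{Case 3: $\Delta>1/24$.} Let $a=\lceil1/(1-\Delta)\rceil$ and $n=\lfloor\log m/(3\log(6a))\rfloor$. We show that $N\ge n+1$, which is trivial if $n=0$. Otherwise consider words $c$ of length $3an$ over an alphabet of size $18a^2$. Let $\mu_c$ be uniform on $\{(i,c_i):1\le i\le3an\}$. If two words agree in fewer than $3n$ positions, their measures are at distance greater than $1-1/a\ge\Delta$.

The fraction of words which agree with a given word in at least $3n$ positions is at most
\[
\binom{3an}{3n}(18a^2)^{-3n}\le\left(\frac{e}{18a}\right)^{3n}<(6a)^{-3n}.
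\]
Greedy selection, as in the Gilbert--Varshamov bound, gives a $\Delta$-separated set $Z$ of size $(6a)^{3n}\le m$. The sample space has $54a^3n$ points, so
\[
\dim B^n\le\binom{54a^3n+n}{n}\le\bigl(e(54a^3+1)\bigr)^n<(216a^3)^n=|Z| .
\]
This proves $N\ge n+1$. Since $6a\le12/(1-\Delta)\le(\Delta(1-\Delta))^{-3}$, we conclude that
\[
N\ge\max\{1,\lambda/9\}\ge\frac{1+\lambda}{10}\ge\frac{\Phi}{240}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:product}]
Let $Z=\{1,\ldots,m\}$, let $B_j$ be the space associated with $(\mu_{x,j})_{x\in Z}$, and put $B_J=\prod_{j\in J}B_j$. Say that coordinate $j$ \emph{separates} $x$ and $y$ if $\tv(\mu_{x,j},\mu_{y,j})\ge\Delta$. Call $J\subset\{1,\ldots,n\}$ \emph{good} if each pair $x\ne y$ is separated by at least $15K\log_2m$ of its members.

We first show that, for good $J$,
\begin{equation}\label{eq:half}
\dim B_J|_S>|S|/2\qquad\text{for every nonempty }S\subset Z .
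\end{equation}
Choose $S$ minimizing $\theta=\dim B_J|_S/|S|$, and suppose that $\theta\le1/2$. Restrict all spaces to $S$ and write $d=\theta|S|$, so that $1\le d<m$. By minimality Lemma~\ref{lem:scale} applies. Given $\varepsilon>0$, it provides a positive $u$ such that $\Pi=\Pi_{uB_J}$ satisfies
\[
\sum_{x\ne y}\Pi_{xy}^2=d-\sum_x\Pi_{xx}^2\ge(1/2-\varepsilon)d .
\]
For each $j\in J$ apply Lemma~\ref{lem:onestep} to $W=uB_{J\setminus\{j\}}$ and $B=B_j$. The projection $\Pi_{WB}$ is $\Pi$ in every case. Summing over $j$ and using Lemma~\ref{lem:han},
\[
15K\log_2m\sum_{x\ne y}\Pi_{xy}^2\le15K\sum_{j\in J}\bigl(d-\dim B_{J\setminus\{j\}}\bigr)\le\frac{15K}{2}\,d\log_2d .
\]
Letting $\varepsilon\to0$ gives $m\le d$, a contradiction. This proves \eqref{eq:half}.

Next let $J,J'$ be disjoint good sets. We claim that the $m$ measures $\prod_{j\in J\cup J'}\mu_{x,j}$ are linearly independent. A relation $\sigma\neq0$ among them is orthogonal to $B_JB_{J'}$, by evaluation on rectangles. On its support $S$, the spaces $\sigma B_J|_S$ and $B_{J'}|_S$ are then orthogonal. Their dimensions sum to more than $|S|$ by \eqref{eq:half}, which is impossible.

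Finally, assign each coordinate independently and uniformly to one of five blocks. For a given pair and block, the number of separating coordinates is binomial with mean at least $30K\log_2m$. By the Chernoff bound it is below $15K\log_2m$ with probability at most $\exp(-\frac{30}{8}K\log_2m)\le m^{-10}$, as $K\ge2$. Since $5\binom m2m^{-10}<1$, some partition has five good blocks $J_1,\ldots,J_5$. The marginals of the components on $J_1\cup J_2$ are linearly independent, as are those on $J_3\cup J_4$. Their marginals on $J_5$ are distinct. Lemma~\ref{lem:three} now gives uniqueness.
\end{proof}

\subsection{Discussion of the Proofs}

In the proofs of Theorems~\ref{thm:main} and~\ref{thm:product}, separation enters only through $\ell\ge1/K$. Both theorems therefore hold under the weaker hypothesis of separation in Le Cam distance. They also hold for the Hellinger distance, since $\frac12\int(\sqrt p-\sqrt q)^2\,d\xi\le\ell^2$.

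The lower bounds use only finite sample spaces, and the two indistinguishable mixtures are both $\Delta$-separated. Requiring the competing mixture to be separated would thus not change the order in Theorem~\ref{thm:sharp}. Neither would requiring exactly $m$ components, because one can add the same point masses, at new sample points, as components of both mixtures.

Theorem~\ref{thm:sharp} also shows that the order $\log m$ in Theorem~\ref{thm:product} is optimal for each fixed $\Delta$. For $1/m\le\Delta\le1/2$, that theorem is within a factor $O(\log(1/\Delta))$ of the lower bound. We have not determined whether this factor is needed when the observations are not identically distributed.

\section{Conclusion}

We have replaced the group size $2m-1$ by a bound which is never larger and which reflects the distances between the components. At any fixed separation, logarithmically many observations per group identify the mixture exactly, even against mixtures with arbitrarily many components. For iid groups we found the joint dependence on the number of components and their separation, up to absolute constants. These results concern the exact law of a group. They do not address how many groups of this size are needed for estimation.

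\appendix
\section{Additional Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:interp}]
A \emph{polynomial of degree $t$} will mean a linear combination of functions $\mu\mapsto\mu(F_1)\cdots\mu(F_t)$ on $\sD$. Lower degrees are included because $\mu(\Omega)=1$. The restrictions of these polynomials to a finite set $Z\subset\sD$ form $B^t$. If $V_t(\sP)=V_t(\sQ)$, each of them has the same integral under $\sP$ and $\sQ$.

Suppose $Z$ interpolates in degree $r-1$. For $x\in Z$ choose a polynomial $e_x$ of degree $r-1$ which is one at $x$ and zero on the rest of $Z$. We claim:
\begin{quote}
$(*)$ For each $\nu\in\sD\setminus Z$, some polynomial of degree $r$ vanishes on $Z$ but not at $\nu$.
\end{quote}
If $\sum_xe_x(\nu)\ne1$, use $1-\sum_xe_x$. Otherwise $e_x(\nu)\ne0$ for some $x$. Choose $F$ with $\nu(F)\ne x(F)$ and use $\mu\mapsto e_x(\mu)(\mu(F)-x(F))$.

For (a), let $x\in Z_j$. Multiply the polynomial $e_x$ for $Z_j$ by one polynomial from $(*)$ for each $k\ne j$, vanishing on $Z_k$ but not at $x$. The product has degree $\sum_kr_k-1$, and on the union it is nonzero only at $x$.

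For (b), write $\sP=\sum_{x\in Z}w_x\delta_x$ and let $f$ be any polynomial of degree $r$ vanishing on $Z$. If $V_{2r}(\sQ)=V_{2r}(\sP)$, then $\int f^2d\sQ=0$, so $f$ vanishes on the components of $\sQ$.

Suppose instead that $V_{2r-1}(\sQ)=V_{2r-1}(\sP)$ and that $\sQ$ has at most $|Z|$ components. The matrix $(\int e_xe_y\,d\sQ)_{x,y}=\diag(w_x)$ is invertible, so the $e_x$ form a basis of $L^2(\sQ)$. Also $\int fe_x\,d\sQ=\int fe_x\,d\sP=0$ for every $x$. Again $f$ vanishes on the components of $\sQ$.

In both cases $(*)$ shows that $\sQ$ is supported on $Z$. Its weight at $x$ is then $\int e_x\,d\sQ=w_x$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:macaulay}]
The graded commutative algebra $\bigoplus_{t\ge0}B^t$ is generated over $\R$ by finitely many elements of degree one, and its Hilbert function is $H$. For such an algebra, Macaulay's theorem \citep[Theorem 4.2.10]{bh} states the following. If $t\ge1$ and $H(t)>0$ is written in its unique form
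\[
H(t)=\sum_{i=j}^t\binom{k_i}{i},\qquad k_t>\cdots>k_j\ge j\ge1,
\]
then $H(t+1)\le\sum_{i=j}^t\binom{k_i+1}{i+1}$.

For any such expansion put $h=\sum_i\binom{k_i}{i}$ and $g=\sum_i\binom{k_i}{i+1}$, so that Macaulay's bound is $h+g$. Writing $k=k_t$, we prove
\begin{equation}\label{eq:binom}
(t+1)g\le(k+1-t)h
\end{equation}
by induction on the number of terms. For one term it follows from $(t+1)\binom k{t+1}=(k-t)\binom kt$. Otherwise let $h',g'$ be the sums without their top terms. By induction and $k_{t-1}\le k-1$ we have $tg'\le(k+1-t)h'$. Moreover $h'\le\sum_{i=1}^{t-1}\binom{k-t+i}{i}<\binom k{t-1}$, and so $g'\le\frac{k+1-t}{t}\binom{k}{t-1}=\binom kt$. Consequently
\[
(t+1)g=(k-t)\binom kt+tg'+g'\le(k+1-t)\left(\binom kt+h'\right),
\]
which is \eqref{eq:binom}. The hypothesis $H(t)<\binom{t+D}{t}$ forces $k+1-t\le D$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scale}]
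Let $d=\dim W$, and let $v_x\in\R^d$ be the rows of a matrix whose columns form a basis of $W$. For $z\in\R^S$ define
\[
\Psi(z)=\log\det\Bigl(\sum_xe^{z_x}v_xv_x^{\top}\Bigr)-\theta\sum_xz_x .
\]
Differentiating gives $\partial\Psi/\partial z_x=(\Pi_{uW})_{xx}-\theta$, where $u_x=e^{z_x/2}$.

We show that $\Psi$ is bounded below. Given $z$, label $S$ so that $z_1\ge\cdots\ge z_{|S|}$, and select a basis $(v_x)_{x\in I}$ greedily in this order. The number $r_k$ of selected indices among the first $k$ is the rank of $v_1,\ldots,v_k$. Thus $r_k\ge\theta k$, with equality for $k=|S|$. Summation by parts gives
\[
\sum_{x\in I}z_x-\theta\sum_xz_x=\sum_{k<|S|}(z_k-z_{k+1})(r_k-\theta k)\ge0 .
\]
Keeping only the terms with $x\in I$ in the determinant, we get $\Psi(z)\ge2\log|\det(v_x)_{x\in I}|$. There are finitely many bases, so this is a uniform lower bound.

It follows that $\Psi(z)+\varepsilon\sqrt{1+\|z\|^2}$ attains its minimum. At a minimizer $\|\nabla\Psi\|\le\varepsilon$, which proves the lemma.
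\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:han}]
Order $J$, and choose an ordered basis $(b_{j,k})_k$ of each $B_j$. The products $b_\alpha=\prod_jb_{j,\alpha_j}$ span $B_J$. Let $M$ be the set of multi-indices $\alpha$ for which $b_\alpha$ is not spanned by the lexicographically earlier products. Then $|M|=d$.

Let $M_j$ be the set obtained by deleting coordinate $j$ from the elements of $M$. Consider a product over $J\setminus\{j\}$ indexed by an element of $M_j$, coming from $\alpha\in M$. It is not spanned by earlier products over $J\setminus\{j\}$, since multiplying such a relation by $b_{j,\alpha_j}$ would contradict $\alpha\in M$. Hence $|M_j|\le\dim B_{J\setminus\{j\}}$.

Let $\alpha$ be uniform on $M$, and let $\mathsf H$ denote entropy in bits. If the fibers of $M\to M_j$ have sizes $k_1,k_2,\ldots$, then
\[
\mathsf H\bigl(\alpha_j\mid(\alpha_i)_{i\ne j}\bigr)=\frac1d\sum_lk_l\log_2k_l\ge\frac2d\sum_l(k_l-1)=\frac{2(d-|M_j|)}{d},
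\]
because $k\log_2k\ge2(k-1)$ for every positive integer $k$. The sum over $j$ of the left side is at most $\sum_j\mathsf H(\alpha_j\mid(\alpha_i)_{i<j})=\log_2d$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:three}]
We use simultaneous diagonalization, an argument usually attributed to Jennrich. By linear independence there are simple functions $f_i,g_i$ with $\int f_i\,d\alpha_k=\int g_i\,d\beta_k=\delta_{ik}$. Let $P_{ik}=\int f_i\,d\alpha_k'$ and $Q_{ik}=\int g_i\,d\beta_k'$. For every measurable set $E$ in the third space,
\[
P\diag\bigl(w_k'\gamma_k'(E)\bigr)Q^\top=\diag\bigl(w_i\gamma_i(E)\bigr).
\]
Taking $E$ to be the whole space gives $P\diag(w_k')Q^\top=\diag(w_i)$. So $m'=m$, and $P,Q$ are invertible. Combining the two identities gives $P\diag(\gamma_k'(E))=\diag(\gamma_i(E))P$ for all $E$. Thus $P_{ik}\ne0$ implies $\gamma_k'=\gamma_i$.

The $\gamma_i$ are distinct, so each column of $P$ has exactly one nonzero entry. After reordering, $P$ is diagonal, $\gamma_i'=\gamma_i$, and $Q$ is diagonal as well. Integrating $g_i$ over the second space gives $w_i\,\alpha_i\times\gamma_i=w_i'Q_{ii}\,\alpha_i'\times\gamma_i$, so $\alpha_i'=\alpha_i$. In the same way $\beta_i'=\beta_i$. Hence $P=Q=I$ and $w_i'=w_i$.
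\end{proof}

\end{document}
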